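# The attainable set of the Gross–Pitaevskii equation with a logarithmic control potential, near the ground state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambrion and Thomann proved that the cubic Gross–Pitaevskii equation on $\mathbf R^3$, with a harmonic trap and the control potential $\log(|x|)\mathbf 1_{\{|x|\le1\}}$, has meagre attainable sets in the energy space. We determine these sets near the ground state, for $L^2$ controls, radial initial data in the harmonic Sobolev space $\mathcal H^{5/2}$, and every mass outside a locally finite set. Among the states of the same mass whose energy is close to the minimum, the attainable ones are exactly the radial elements of $\mathcal H^{5/2}$. No smallness in $\mathcal H^{5/2}$ is required. The control time depends on the states.

## 1. Introduction and results

### 1.1 Introduction

Let $H=-\Delta+|x|^2$ on $\mathbf R^3$, and let $K(x)=\log(|x|)\mathbf 1_{\{|x|\le1\}}$. We consider the equation

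$$i\partial_t\psi+H\psi=u(t)K(x)\psi-|\psi|^2\psi,\qquad \psi(0)=\psi_0, \tag{1}$$

with one real control $u$. The space $\mathcal H^s$ has the norm $\|f\|_s=\|H^{s/2}f\|_{L^2}$. The mass of a state is $\|\psi\|_0^2$, and its energy is

$$E(\psi)=\|\psi\|_1^2+\tfrac12\|\psi\|_{L^4}^4 .$$

We write $S^s_g$ for the set of radial elements of $\mathcal H^s$ of mass $g$.

For $u\in L^2_{loc}$, equation (1) has a global flow $\Phi^u(t)$ on $\mathcal H^1$, with trajectories in $L^2_{loc}(\mathbf R;L^\infty)$ [CT2, Section 3.1]. We study the set

$$\mathcal A(\psi_0)=\{\Phi^u(t)\psi_0:\ t\ge0,\ u\in L^2(0,t;\mathbf R)\}. \tag{2}$$

For each $g>0$, the energy has a minimizer $Q=Q_g$ of mass $g$, unique up to a phase. It is a positive, radially nonincreasing Schwartz function, and $HQ+Q^3=\mu Q$ for some $\mu>3$; see [LSY].

### 1.2 Obstructions and exact controllability

Ball, Marsden and Slemrod [BMS] showed that a bounded bilinear control term reaches at most a countable union of compact sets. Chambrion and Thomann extended this to the Gross–Pitaevskii equation in [CT1], and to the unbounded potential $K$ in [CT2]. Thus $\mathcal A(\psi_0)$ is meagre in $\mathcal H^1$. Their theorem does not say which states belong to it, and this is the question of the present note.

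On bounded domains, such obstructions can disappear in smoother spaces. Beauchard and Laurent [BL] proved local exact controllability from a smoothing estimate and the inverse mapping theorem. They treated the linear equation on an interval and for radial data in a ball, and the cubic equation on an interval. Further local results for one-dimensional cubic equations are in [BLT, DN]. Boussaïd and Duca [BD] used potentials with interior singularities. For the one-dimensional harmonic oscillator they controlled a linearized system and left the bilinear problem open.

For nonlinear equations, exact controllability beyond a neighbourhood in the norm of the target space was obtained recently by Buffe, Duca and Robert [BDR] and by Nersesyan [N2]. Both papers work on the circle with five controls. Three of these controls generate arbitrary phases in small time, a tool that we do not have for (1). We know of no earlier exact controllability theorem for a nonlinear Schrödinger equation on $\mathbf R^d$ with finitely many bilinear controls.

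### 1.3 Main results

**Theorem 1.** *There is a set $\Sigma\subset(0,\infty)$, with finitely many points in each bounded interval, such that for every positive $g\notin\Sigma$ there is $\delta_0>0$ with the following property. Let $\psi_0,\psi_1\in\mathcal H^1(\mathbf R^3)$ have mass $g$ and energy less than $E(Q_g)+\delta_0^2$. Assume that $\psi_0$ is radial and belongs to $\mathcal H^{5/2}$. Then*

$$\psi_1\in\mathcal A(\psi_0)\iff \psi_1\ \text{is radial and belongs to}\ \mathcal H^{5/2}.$$

*Moreover, $\mathcal A(\psi_0)=\mathcal O\cap\mathcal H^{5/2}$, where $\mathcal O$ is an open subset of $S^1_g$ independent of $\psi_0$.*

For these data, the obstruction of [CT2] is therefore accounted for by the compact embedding $\mathcal H^{5/2}\subset\mathcal H^1$. The last step of the control uses a local result.

**Theorem 2.** *For every positive $g\notin\Sigma$ and every $T>\pi/2$, the set $\{\Phi^u(T)Q_g: u\in L^2(0,T;\mathbf R)\}$ is a neighbourhood of $e^{i\mu T}Q_g$ in $S_g^{5/2}$.*

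The main work is to pass from Theorem 2 to Theorem 1. Suppose that $\psi_0-Q$ has size $\delta$ in $\mathcal H^1$ and size $\delta N^{3/2}$ in $\mathcal H^{5/2}$, with $N$ arbitrarily large. Our bound on the cubic term allows the second norm to grow by a fraction $C/N$ in each period. The controls that offset this growth are large in $L^2$.

We cancel their first-order action on the high frequencies by repeating each pulse with the opposite sign after time $\pi/2$, as in a spin echo. We then bound their second-order action with the loss of only one logarithm. The iteration succeeds because $\sum 1/(j\log j)$ diverges.

Several tools are borrowed. Theorem 2 follows the scheme of [BL], and the exclusion of exceptional parameters by analyticity follows [BLT]. Controls estimated in several norms at once appear in [Bo], and Bourgain spaces are used for singular control potentials in [BDR]. Damping followed by local control is the strategy of [DGL] for additive controls and of [N1] for linear bilinear systems.

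### 1.4 Content of the paper

Section 2 contains the estimates for the potential and for the cubic term. In Section 3 we prove well-posedness in $\mathcal H^{5/2}$ and Theorem 2, construct the damping control, and deduce Theorem 1.

## 2. Smoothing and multilinear estimates

From now on, functions of $x$ are radial and $r=|x|$. We use $\langle f,\tilde f\rangle=\int f\bar{\tilde f}\,dx$, $\langle \tau\rangle=(1+\tau^2)^{1/2}$ and $\hat u(\tau)=\int e^{-i\tau t}u(t)\,dt$. Implicit constants may depend on $g$. With $V=-K$ and $F(\psi)=|\psi|^2\psi$, equation (1) reads

$$\psi=e^{itH}\psi_0+\mathcal D\big(F(\psi)+uV\psi\big),\qquad \mathcal DG(t)=i\int_0^te^{i(t-t')H}G(t')\,dt'. \tag{3}$$

### 2.1 The matrix of the potential

The normalized radial eigenfunctions $h_n$ of $H$, $n\geq0$, are positive multiples of $e^{-r^2/2}L_n^{(1/2)}(r^2)$. Their eigenvalues are $\lambda_n=k_n^2=4n+3$, and $h_n(0)^2=\pi^{-3/2}\binom{n+1/2}{n}\asymp k_n$. We write $w_n=\langle w,h_n\rangle$ for the coefficients of a function $w$.

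The function $\varphi_n=rh_n$ solves $\varphi_n''+(\lambda_n-r^2)\varphi_n=0$. The quantity $\varphi_n'^2+(\lambda_n-r^2)\varphi_n^2$ is nonincreasing, and so is $|\varphi_n'|$ for $r\ge k_n$. Hence $|\varphi_n'|\le h_n(0)$ everywhere, and $|\varphi_n|\lesssim k_n^{-1/2}$ for $r\le k_n/2$. Since Hermite functions are uniformly bounded, we get

$$|rh_n(r)|\lesssim k_n^{-1/2}\langle r\rangle^{1/2},\qquad |rh_n'(r)|\lesssim k_n^{1/2}. \tag{4}$$

Set $V_{mn}=\langle Vh_m,h_n\rangle$ and $\kappa_{mn}=\min(\lambda_m/\lambda_n,\lambda_n/\lambda_m)^{1/4}$.

**Lemma 3.** *We have $V_{0n}>0$ for all $n$, and*

$$|V_{mn}|\lesssim\frac{\kappa_{mn}}{|m-n|+\max(k_m,k_n)},\qquad \|Vh_n\|_{-2}\lesssim\lambda_n^{-5/4}. \tag{5}$$

*For every radial $f\in\mathcal H^2$, as $n\to\infty$,*

$$\langle Vf,h_n\rangle=4\pi h_n(0)k_n^{-3}\Big(\frac\pi2f|_{r=0}-f|_{r=1}\sin k_n+o(1)\Big). \tag{6}$$

*Proof.* Let $m\le n$. By (4), $|V_{mn}|\lesssim(k_mk_n)^{-1/2}$, which gives the first bound in (5) when $n-m\le k_n$. In general, an integration by parts gives

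$$(\lambda_n-\lambda_m)V_{mn}=4\pi\int_0^1(\varphi_m'\varphi_n-\varphi_m\varphi_n')\,\frac{dr}r. \tag{7}$$

By variation of constants, on $[0,1]$,

$$\varphi_n=h_n(0)k_n^{-1}(\sin k_nr+e_n),\qquad |e_n|\lesssim r^3/k_n,\quad |e_n'|\lesssim r^3.$$

The bounds $\int_0^y\frac{\sin t}t\,dt=O(1)$ and $|\frac{\sin t}{t}|\le 1/t$ give

$$\int_0^1\cos(k_mr)\sin(k_nr)\frac{dr}r=O(1),\qquad \int_0^1\sin(k_mr)\cos(k_nr)\frac{dr}r=O(k_m/k_n).$$

Also $\int_0^1e_m\cos(k_nr)\,dr/r=O(1/k_n)$, by parts. The other error terms are bounded directly, and (7) is $O(h_m(0)h_n(0)/k_n)=O(\kappa_{mn})$. This proves the first bound in (5). The second follows by summing $\lambda_m^{-2}V_{mn}^2$ over $m$.

Now fix $m$. Apply the Dirichlet integral to the first term of (7), and integrate the second term by parts. This gives (6) for $f=h_m$. It extends to $\mathcal H^2$ by (5) and density.

Clearly $V_{00}>0$. For $n\ge1$, (7) shows that $V_{0n}$ is a positive multiple of

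$$\int_0^1e^{-r^2/2}\phi(r)\,dr,\qquad \phi=r^2e^{-r^2/2}L_{n-1}^{(3/2)}(r^2).$$

Here $\phi''+(4n+1-r^2-2r^{-2})\phi=0$, and the coefficient increases on $(0,1]$. By Sturm comparison, each arch of $|\phi|$ in $(0,1]$, including the last incomplete one, lies below the mirror image of the preceding arch. The first arch is positive and the weight decreases, so the integral is positive. ∎

Let $W$ be either $V$ or a radial Schwartz function. In both cases $\|Wh_n\|_{-2}\lesssim\lambda_n^{-5/4}$. In the second case, write $\langle Wf,h_n\rangle=\lambda_n^{-1}\langle H(Wf),h_n\rangle$ and use (4). Bessel's inequality in time then gives, uniformly over intervals $I'$ of bounded length,

$$\Big\|\int_{I'}e^{-itH}WG(t)\,dt\Big\|_{5/2}\lesssim\|G\|_{L^2(I';\mathcal H^2)}. \tag{8}$$

### 2.2 The control term

Let $I=[0,2\pi]$, and note that $e^{2\pi iH}=1$. The Bourgain space $X^{s,\beta}$ has the norm

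$$\|\xi\|_{s,\beta}^2=\sum_n\lambda_n^s\int\langle\sigma\rangle^{2\beta}|\hat\xi_n(\lambda_n+\sigma)|^2d\sigma .$$

A function given on $I$ is extended by zero when $\beta\le0$. When $0<\beta\le1$, we extend $e^{-itH}\xi$ by reflection and a fixed cutoff. We fix

$$\epsilon=10^{-5},\qquad b=\tfrac12+\epsilon,\qquad a=\tfrac12-10\epsilon,\qquad s_1=\tfrac52-6\epsilon,\qquad Y=X^{8/5,b}\cap X^{1,7/8}.$$

We use the standard facts [T, Section 2.6] that $X^{s,b}\subset C(I;\mathcal H^s)$ and

$$\|\mathcal DG\|_{s,\beta}\lesssim\|G\|_{s,\beta-1}\quad(\tfrac12<\beta\le1),\qquad \|\mathcal DG(2\pi)\|_s\lesssim\|G\|_{s,-b}. \tag{9}$$

**Lemma 4.** *Suppose that $0\le\alpha\le\min(\alpha_0,\alpha_1,\alpha_2)$, that $\alpha_i+\alpha_j>\alpha+\frac12$ for $i\ne j$, and that $\alpha_0+\alpha_1+\alpha_2>\alpha+1$. If $\sup_n\sum_m\langle m-n\rangle^{2\alpha_0}|A_{mn}|^2\lesssim1$, then*

$$\Big\|\sum_{m,n}A_{mn}\xi_m\bar\zeta_n\Big\|_{H^\alpha(\mathbf R)}\lesssim\|\xi\|_{0,\alpha_1}\|\zeta\|_{0,\alpha_2}.$$

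*Proof.* Put

$$\mathsf F(\sigma)^2=\sum_m|\hat\xi_m(\lambda_m+\sigma)|^2,\qquad \mathsf G_j(\sigma)^2=\sum_n|A_{n+j,n}|^2|\hat\zeta_n(\lambda_n+\sigma)|^2.$$

The Fourier transform of the sum at $\tau$ is bounded by $\sum_j\int\mathsf F(\tau-4j+\sigma)\mathsf G_j(\sigma)\,d\sigma$. The conditions on the exponents give

$$\sum_j\int\langle j\rangle^{-2\alpha_0}\langle\tau-4j+\sigma\rangle^{-2\alpha_1}\langle\sigma\rangle^{-2\alpha_2}d\sigma\lesssim\langle\tau\rangle^{-2\alpha}.$$

Apply Cauchy–Schwarz with these weights and integrate in $\tau$. ∎

For a real $u\in L^2$ supported in $I$, define

$$\mathcal T\xi=\mathcal D(uV\xi),\qquad B(\xi,\zeta)=2\operatorname{Re}\int_I\langle iuV\xi,H\zeta\rangle\,dt,$$

$$\mathsf m(\xi,\zeta)=\min\big(\|\xi\|_Y\|\zeta\|_{1,7/8},\ \|\xi\|_{1,7/8}\|\zeta\|_Y\big).$$

Note that $B(\xi,e^{itH}f)=2\operatorname{Re}\langle\mathcal T\xi(2\pi),Hf\rangle$. Set $R_{mn}=\kappa_{mn}(\lambda_n/\lambda_m)^{1/2}$. Separating the ranges $m\le n/2$, $n/2<m\le2n$ and $m>2n$, one finds

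$$\sup_n\sum_m\langle m-n\rangle^{-1/2}R_{mn}^2\min(\lambda_m,\lambda_n)^{-3/5}<\infty. \tag{10}$$

**Lemma 5.** *The following estimates hold:*

$$\|\mathcal T\xi\|_{1,b}\lesssim\|u\|_{H^{-a}}\|\xi\|_{1,b},\qquad |B(\xi,\zeta)|\lesssim\|u\|_{H^{-a}}\|\xi\|_{1,b}\|\zeta\|_{1,b}, \tag{11}$$

$$\|\mathcal T\xi\|_{s_1,b}+\|\mathcal T\xi(2\pi)\|_{5/2}\lesssim\|u\|_{H^{-a}}\|\xi\|_{s_1,b}+\|u\|_{L^2}\|\xi\|_{8/5,b}, \tag{12}$$

$$|B(\xi,\zeta)|\lesssim\|u\|_{H^{-3/4}}\,\mathsf m(\xi,\zeta). \tag{13}$$

*Proof.* We use (5), (9), duality and Lemma 4.

For (11), take $A_{mn}=V_{mn}(\lambda_n/\lambda_m)^{1/2}$, $\alpha=a$ and $(\alpha_0,\alpha_1,\alpha_2)=(\frac12-7\epsilon,b,1-b)$. The hypothesis holds because $|A_{mn}|\lesssim\langle m-n\rangle^{-1}$ for $m>n/2$, and $|A_{mn}|\lesssim\lambda_n^{-3/4}\lambda_m^{-1/4}$ otherwise.

For (12), split the matrix. When $m>n/2$, we have $|V_{mn}|\lambda_n^{5/4}\lambda_m^{-s_1/2}\lesssim\langle m-n\rangle^{-1+6\epsilon}$, and the same exponents apply. When $m\le n/2$,

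$$|V_{mn}|\lambda_n^{s/2}\lambda_m^{-4/5}\lesssim\lambda_n^{s/2-5/4}\lambda_m^{-11/20}.$$

Here take $\alpha=0$, with the exponents $(0,b,b)$ for $s=5/2$ and $(3\epsilon,b,1-b)$ for $s=s_1$.

For (13), the time frequency of $\xi_m\bar\zeta_n$ is $\tau=4(m-n)+\sigma-\sigma'$, so

$$\langle\tau\rangle^{3/4}\lesssim\langle m-n\rangle^{3/4}+\langle\sigma\rangle^{3/4}+\langle\sigma'\rangle^{3/4}.$$

The proof of Lemma 4 uses only moduli, so we may treat these three terms separately, with $\alpha=0$. For the first, use (10) and the exponents $(0,b,b)$. For the others, use the matrix of (11) and the exponents $(\frac12-7\epsilon,\frac18,\frac78)$ or $(\frac12-7\epsilon,\frac78,\frac18)$. ∎

### 2.3 The second-order term

Iterating Lemma 5 loses a small power of the frequency, which the proof of Theorem 1 cannot afford. The next lemma replaces this loss by one logarithm. We use the sampling inequality for functions supported in $I$,

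$$\sup_{c\in\mathbf R}\sum_{j\in\mathbf Z}\langle4j+c\rangle^{2\beta}|\hat u(4j+c)|^2\lesssim\|u\|_{H^\beta}^2. \tag{14}$$

It follows from $u=\chi u$ for a smooth cutoff $\chi$.

**Lemma 6.** *Let $N\ge2$, $\|u\|_{H^{-3/4}}\le d$ and $\|u\|_{L^2}\le dN^{3/2}$. Put $\Omega=d^2N\log N$ and $\ell=e^{itH}w$. Then*

$$|B(\mathcal T\ell,\ell)|\lesssim\Omega\|w\|_1^2,\qquad \|\mathcal T^2\ell(2\pi)\|_{5/2}\lesssim\Omega\big(\|w\|_{5/2}+N^{3/2}\|w\|_1\big), \tag{15}$$

$$|B(\mathcal T\xi,\zeta)|\lesssim d^2N^{0.97}\,\mathsf m(\xi,\zeta). \tag{16}$$

*Proof.* Let $\Lambda\ge1$ and $|\sigma|,|\sigma'|\le\Lambda$. Consider

$$\Gamma_{mn}=\int_Iu(t)\big\langle V\mathcal T(e^{i(\lambda_m+\sigma)t}h_m),e^{i(\lambda_n+\sigma')t}h_n\big\rangle\,dt.$$

Let $\Theta$ be $\mathbf 1_{t>0}$ times a smooth cutoff equal to $1$ on $[-2\pi,2\pi]$. Set

$$p=\lambda_l-\lambda_m-\sigma,\qquad p'=\lambda_n+\sigma'-\lambda_l,\qquad D=p+p'.$$

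The number $D$ does not depend on $l$. Fourier inversion gives, with $x=D-y$ a real variable,

$$\Gamma_{mn}=\frac i{2\pi}\int\hat u(x)\hat u(y)\sum_lV_{nl}V_{lm}\,\hat\Theta(y-p)\,dy .$$

By (5) and $\kappa_{nl}\kappa_{lm}\le\kappa_{mn}$, we have $|V_{nl}V_{lm}|\lesssim\Lambda^2\kappa_{mn}\langle p\rangle^{-1}\langle p'\rangle^{-1}$.

We need an elementary bound. If $c_1\le c_2\le c_3$ have gaps $d_1,d_2$, and $p$ runs over a translate of $4\mathbf Z$, then

$$\sum_p\prod_{i=1}^3\langle p-c_i\rangle^{-1}\lesssim\frac{\log(2+\min(d_1,d_2))}{\langle d_1\rangle\langle d_2\rangle}. \tag{17}$$

To see this, split the sum at the midpoint of the larger gap.

On the region $xy>0$, use $|\hat\Theta(\tau)|\lesssim\langle\tau\rangle^{-1}$ and (17) with the points $0,y,x+y$. The gaps are $|x|$ and $|y|$.

The region $xy\le0$ is symmetric in $x$ and $y$. There we may replace $\hat\Theta(y-p)$ by its average with $\hat\Theta(x-p)$. Since $\hat\Theta(\tau)=(i\tau)^{-1}+O(\tau^{-2})$ at infinity,

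$$|\hat\Theta(y-p)+\hat\Theta(x-p)|\lesssim\frac{\langle p'-p\rangle}{\langle x-p\rangle\langle y-p\rangle}.$$

Use $\langle p'-p\rangle\lesssim\langle p\rangle+\langle p'\rangle$, together with $x-p=p'-y$ and $y-p=p'-x$. We obtain two sums of the form (17) with the points $x,0,y$. The gaps are again $|x|$ and $|y|$.

With $U(x)=|\hat u(x)|/\langle x\rangle$, we conclude that

$$|\Gamma_{mn}|\lesssim\Lambda^2\kappa_{mn}\nu_{n-m},\qquad \nu_j=\int_{\substack{x+y=4j+\sigma'-\sigma\\|y|\le|x|}}U(x)U(y)\log(2+|y|)\,dy. \tag{18}$$

Split at the frequency $N^2$ and use Cauchy–Schwarz and (14). This gives

$$\int U(y)\log(2+|y|)\,dy\lesssim dN^{1/2}\log N,\qquad \sup_c\sum_jU(4j+c)\lesssim dN^{1/2}.$$

By interpolation, $\|u\|_{H^{\alpha-1}}\le dN^{2\alpha-1/2}$ for $\frac14\le\alpha\le1$. Since $\langle j\rangle\lesssim\Lambda\langle x\rangle$ in (18), Minkowski's inequality and (14) yield

$$\|\nu\|_{\ell^1}\lesssim\Omega,\qquad \|\langle j\rangle^\alpha\nu_j\|_{\ell^2}\lesssim\Lambda\,\Omega N^{2\alpha-1}\quad(\tfrac14\le\alpha\le1). \tag{19}$$

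For (15), take $\sigma=\sigma'=0$ and $\Lambda=1$. The terms with $m>n/2$ are handled by Young's inequality and the $\ell^1$ bound.

For the remaining terms in the first estimate, use Cauchy–Schwarz, (19) with $\alpha=\frac12$, and $\sum_{m\le n/2}\langle m-n\rangle^{-1}R_{mn}^2\lesssim1$. In the second estimate, the remaining terms contribute at most

$$C\|\langle j\rangle\nu_j\|_{\ell^2}\sum_m\lambda_m^{1/4}|w_m|\lesssim\Omega N\big(N^{1/2}\|w\|_1+N^{-1}\|w\|_{5/2}\big).$$

For (16), take $\Lambda=N^{1/10}$ and split $\xi$ and $\zeta$ at the modulation $|\sigma|=\Lambda$. By (11) and $\|u\|_{H^{-a}}\le dN^{0.501}$, the terms with a high modulation are at most $Cd^2N^{1.002}\Lambda^{b-7/8}\mathsf m(\xi,\zeta)$.

The low-modulation part of $\xi$ is a superposition $\int_{|\sigma|\le\Lambda} e^{i\sigma t}e^{itH}\xi^\sigma d\sigma$ with $\int\|\xi^\sigma\|_sd\sigma\lesssim\|\xi\|_{s,b}$, and likewise for $\zeta$. By (18), (10) and (19) with $\alpha=\frac14$, these parts contribute at most $C\Lambda^3\Omega N^{-1/2}\mathsf m(\xi,\zeta)$. Both contributions satisfy (16). ∎

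### 2.4 The cubic term

For $J=1,2,4,\dots$, let $\xi_J$ be the spectral projection of $\xi$ on $J\le k_n<2J$. Put

$$[\xi]=\sum_JJ^{1/2}\|\xi_J\|_{1,b},\qquad Z=X^{13/8,2/3}\cap X^{1,1}.$$

Then $\|\xi\|_{1,b}\le[\xi]\lesssim\|\xi\|_{8/5,b}$. On $I$, the embedding $Z\subset Y$ is compact.

**Lemma 7.** *Let $G=\xi^1\xi^2\xi^3$, where any factor may be conjugated. Then*

$$\|\mathcal DG\|_Z\lesssim\prod_i\|\xi^i\|_{1,b}, \tag{20}$$

$$\|\mathcal DG\|_{s_1,b}+\|\mathcal DG(2\pi)\|_{5/2}\lesssim\sum_i[\xi^i]\prod_{j\ne i}\|\xi^j\|_{1,b}. \tag{21}$$

*Proof.* The Strichartz and Gagliardo–Nirenberg inequalities used in [CT2] give $\|e^{itH}f\|_{L^4(I;L^\infty)}\lesssim\|f\|_1$. Hence $X^{1,b}\subset L^4(I;L^\infty)$, and

$$\|G\|_{1,0}\lesssim\prod_i\|\xi^i\|_{1,b}. \tag{22}$$

We claim that, for $J_1\ge J_2\ge J_3$,

$$\|\xi^1_{J_1}\xi^2_{J_2}\xi^3_{J_3}\|_{5/2,-b}\lesssim J_1^{1/2}(J_3/J_2)^{1/4}\prod_i\|\xi^i_{J_i}\|_{1,b}. \tag{23}$$

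By (4), Plancherel in time and $\sup_\tau\sum_n\langle\tau-\lambda_n\rangle^{-2b}<\infty$, we have for every $r$

$$\|r\zeta(\cdot,r)\|_{L^2_t}\lesssim\langle r\rangle^{1/2}\|\zeta\|_{-1/2,b},\qquad \|rD_j\xi_J(\cdot,r)\|_{L^2_t}\lesssim\langle r\rangle^{1/2}J^{j-3/2}\|\xi_J\|_{1,b},$$

where $D_0=1$, $D_1=\partial_r$ and $D_2=H$.

A radial function $f$ satisfies $r^2|f(r)|^2\lesssim\|f\|_{L^2(|x|>r)}\|\nabla f\|_{L^2}$. Apply this to $|\nabla^j\xi_J|$, and combine it with Agmon's inequality. For $j\le2$ we obtain

$$\sup_t|\nabla^j\xi_J(t,r)|\lesssim J^j\mathsf e_J(r)\|\xi_J\|_{1,b},\qquad \mathsf e_J=\min\big(J^{1/2},J^{-1/2}r^{-1},r^{-3/2}\big).$$

Now apply $H$ to the product in (23), expand by the Leibniz rule, and pair with $\zeta\in X^{-1/2,b}$. Put $\zeta$ and the first factor in $L^2_t$, and the other two factors in $L^\infty_t$. The resulting constant is

$$J_1^{1/2}\int_0^\infty\langle r\rangle\mathsf e_{J_2}\mathsf e_{J_3}\,dr\le J_1^{1/2}\|\mathsf e_{J_2}\|_{L^{4/3}(dr)}\|\langle r\rangle\mathsf e_{J_3}\|_{L^4(dr)}\lesssim J_1^{1/2}J_2^{-1/4}J_3^{1/4}.$$

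This proves (23).

Summing over $J_2\ge J_3$ by Schur's test, and then over $J_1$, bounds $\|G\|_{5/2,-b}$ by the right side of (21). Interpolation with (22) gives the same bound for $\|G\|_{s_1,b-1}$. Then (9) gives (21).

For (20), normalize the three norms to $1$. Let $G^J$ collect the terms whose largest frequency is $J$. Then $\|G^J\|_{5/2,-b}\lesssim J^{1/2}$ by (23). Also $\|G^J\|_{0,0}\lesssim J^{-1}$, by placing the highest frequency in $L^\infty_tL^2_x$ and the other factors in $L^4_tL^\infty_x$. Interpolation with weights $13/20$ and $7/20$ gives $\|G^J\|_{13/8,-1/3}\lesssim J^{-1/40}$. Sum over $J$ and use (9) and (22). ∎

## 3. Proof of the theorems

### 3.1 Global existence and ground states

**Proposition 8.** *For $u\in L^2_{loc}$, the flow preserves $S_g^{5/2}$ in both time directions. For radial data, the map $(\psi_0,u)\mapsto\psi$ is $C^1$ from $\mathcal H^{5/2}\times L^2(0,T)$ to $C([0,T];\mathcal H^{5/2})$. If $u$ is supported in $I$, then*

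$$E(\psi(2\pi))-E(\psi_0)=B(\psi,\psi). \tag{24}$$

*Proof.* Use (8) and the product estimate $\|F(\psi)\|_{5/2}\lesssim\|\psi\|_{L^\infty}^2\|\psi\|_{5/2}$. A contraction argument in (3) gives local existence and $C^1$ dependence.

The global $\mathcal H^1$ solution belongs to $L^2_{loc}L^\infty$. Divide a bounded time interval into finitely many pieces on which $\|u\|_{L^2}+\|\psi\|_{L^2L^\infty}$ is small. On each piece the $\mathcal H^{5/2}$ norm at most doubles, so the solution stays in $\mathcal H^{5/2}$. Conservation of mass and (24) follow by differentiation. ∎

Let $q(t)=e^{i\mu t}Q$ and $L=H+Q^2-\mu$. Since $Q>0$, the operator $L$ is nonnegative with kernel $\mathbf CQ$. For $\psi$ of mass $g$,

$$E(\psi)-E(Q)=\langle L\psi,\psi\rangle+\tfrac12\int(|\psi|^2-Q^2)^2dx. \tag{25}$$

If this quantity is small, define the *deviation* of $\psi$ by $w=e^{-i\gamma}\psi-Q$, where $\gamma=\arg\langle\psi,Q\rangle$. The spectral gap of $L$ gives

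$$\|w\|_1^2\asymp E(\psi)-E(Q),\qquad \langle w,Q\rangle=-\tfrac12\|w\|_0^2. \tag{26}$$

Put $P_g=Q_g/\sqrt g$ and $P_0=h_0$. The pair $(P_g,\mu)$ is real analytic in $g\in[0,\infty)$, with values in $\mathcal H^4\times\mathbf R$. Indeed, it solves $HP+gP^3=\mu P$ with $\|P\|_0=1$, and the implicit function theorem applies because $L+2gP_g^2$ is positive on $P_g^\perp$. Along each local branch, $\mu$ remains the lowest eigenvalue of $H+gP^2$, so (25) shows that the branch consists of minimizers.

### 3.2 Local exact controllability

For $v\in L^2(0,T;\mathbf R)$, let $\xi$ solve

$$\xi=\mathcal D\big(F'(q)\xi+vVe^{i\mu t}P_g\big),\qquad F'(q)\xi=gP_g^2(2\xi+e^{2i\mu t}\bar\xi).$$

Set $\mathcal L_gv=e^{-i\mu T}\xi(T)$. This real-linear operator is analytic in $g\ge0$, with values in the tangent space $\{f\in\mathcal H^{5/2}:\operatorname{Re}\langle f,P_g\rangle=0\}$. For $g>0$ it is, up to a constant factor, the differential of the endpoint map at $u=0$.

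*The case $g=0$.* The coefficients of $\mathcal L_0v$ are $ie^{4inT}V_{0n}\hat v(4n)$. By Lemma 3, $V_{0n}\asymp\lambda_n^{-5/4}$ for all $n$. Fourier series on $(0,\pi/2)$ show that $\mathcal L_0$ is onto for $T\ge\pi/2$.

*The case $g>0$.* Put $\beta_n=\langle VQ,h_n\rangle$. Since $0<Q|_{r=1}\le Q|_{r=0}$ and $\pi/2>1$, formula (6) gives $\beta_n\asymp\lambda_n^{-5/4}$ for $n\ge n_0$. For $T>\pi/2$, choose a real $\chi\in C_c^\infty(0,T)$ with $\sum_j\chi(t+j\pi/2)=2/\pi$. Then $\hat\chi(0)=1$ and $\hat\chi(4j)=0$ for integers $j\neq0$. Define

$$\mathcal Pw=2\chi(t)\operatorname{Re}\sum_{n\ge n_0}i\beta_n^{-1}w_ne^{i(\lambda_n-\mu)t}.$$

For $s=1$ and $s=5/2$, we have

$$\|\mathcal Pw\|_{H^{s/2-5/4}}\lesssim\|w\|_s,\qquad i\int e^{-itH}(\mathcal Pw)Vq\,dt=-w+\mathcal Cw. \tag{27}$$

The remainder $\mathcal C$ is bounded from $L^2$ to $\mathcal H^3$. It consists of a finite-rank term and of terms containing the rapidly decreasing factor $\hat\chi(\lambda_n+\lambda_m-2\mu)$.

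The map $v\mapsto\xi$ is bounded into $C([0,T];\mathcal H^{5/2})\cap H^1(0,T;L^2)$, hence compact into $C([0,T];\mathcal H^2)$. By (8) with $W=P_g^2$, the term $F'(q)\xi$ contributes a compact operator to $\mathcal L_g$. Thus $\mathcal L_g\mathcal P$ is an invertible operator on radial $\mathcal H^{5/2}$ plus a compact one. The range $\mathcal E_T$ of $\mathcal L_g$ is therefore closed and of finite codimension.

*The range does not depend on $T>\pi/2$.* The spaces $\mathcal E_T$ increase with $T$. They satisfy $\mathcal E_{T+\tau}=\mathcal U(\tau)\mathcal E_T+\mathcal E_\tau$, where $\mathcal U$ is the linearized group in the frame rotating with $q$. Given $T>\pi/2$, finite codimension provides $\pi/2<T'<T'+\tau\le T$ with $\mathcal E_{T'}=\mathcal E_{T'+\tau}$. By induction, $\mathcal E_{T'+j\tau}=\mathcal E_{T'}$ for all $j\geq0$. Hence $\mathcal E_T$ contains all the other ranges.

*The exceptional set.* Take $T=\pi$ and let $\tilde{\mathcal L}_g(v,c)=\mathcal L_gv+cP_g$ for $c\in\mathbf R$. The operators $\tilde{\mathcal L}_g\tilde{\mathcal L}_g^*$ form an analytic family of self-adjoint Fredholm operators, invertible at $g=0$. By the analytic Fredholm theorem, $\mathcal L_g$ is onto outside a locally finite subset of $[0,\infty)$.

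Let $\Sigma$ be this subset together with the positive masses for which $\mu\in3+4\mathbf Z$. It is still locally finite, because $\mu$ is analytic and not constant. The submersion theorem now proves Theorem 2. ∎

### 3.3 A damping control

Fix a positive $g\notin\Sigma$. For $w\in\mathcal H^1$, let $\omega$ solve the linearized equation on $I$:

$$\omega=\ell+z_w,\qquad \ell=e^{itH}w,\qquad z_w=\mathcal D(F'(q)\omega).$$

By Gronwall's lemma and (20), the map $w\mapsto z_w$ is bounded into $Z$, hence compact into $Y$.

**Lemma 9.** *There is a real-linear map $\mathcal R$, from radial $\mathcal H^{5/2}$ to real controls supported in $I$, such that $u=\mathcal Rw$ satisfies*

$$\|u\|_{H^{-3/4}}\lesssim\|w\|_1,\qquad \|u\|_{L^2}\lesssim\|w\|_{5/2},$$

$$\|\mathcal Tq(2\pi)+w\|_{5/2}\lesssim\|w\|_1,\qquad \|\mathcal T\ell(2\pi)\|_s\lesssim\|w\|_1\|w\|_s\quad(s=1,\tfrac52), \tag{28}$$

$$B(q,\omega)+B(\omega,q)\le-\|w\|_1^2+C\|w\|_1|\langle w,Q\rangle|. \tag{29}$$

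*Proof.* Since $Hq=(\mu-Q^2)q$, the left side of (29) equals $\int_Iuy_w\,dt$, where

$$y_w=2\operatorname{Re}\langle iVq,L\omega\rangle .$$

As $VQ\in\mathcal H^1$, we have $\|y_w\|_{L^\infty(I)}\lesssim\|w\|_1$.

*If $w\perp Q$ and $y_w=0$ on $I$, then $w=0$.* The linearized flow conserves $\operatorname{Re}\langle\omega,q\rangle$ and the nonnegative form

$$\mathsf h(\omega,\omega')=\operatorname{Re}\langle L\omega,\omega'\rangle+2\int\operatorname{Re}(\bar q\omega)\operatorname{Re}(\bar q\omega')\,dx.$$

If $\xi=\mathcal D(F'(q)\xi+vVq)$, then $\frac d{dt}\mathsf h(\xi,\omega)=\frac12vy_w=0$. By Section 3.2, the values $\xi(2\pi)$ are dense in the $\mathcal H^1$ tangent space at $q(2\pi)$, and this space contains $\omega(2\pi)$. Hence $\mathsf h(\omega,\omega)=0$. It follows that $Lw=0$, so $w=0$.

*The echo.* Let $\varsigma=1-e^{i(\mu-3)\pi/2}$, which is not zero. Take $\mathcal P$ with $T=\pi$, and put

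$$v=\mathcal P(w/\varsigma),\qquad \mathcal R_0w=v-v(\cdot-\pi/2).$$

For $u=\mathcal R_0w$, we have $\hat u(4j)=0$ for every integer $j$, and $\hat u(\lambda_n-\mu)=\varsigma\hat v(\lambda_n-\mu)$. Therefore

$$\mathcal T\ell(2\pi)=0,\qquad \mathcal Tq(2\pi)=-w+\varsigma\,\mathcal C(w/\varsigma).$$

Consequently $\int_Iuy_w\,dt=-2\|w\|_1^2+\mathcal K(w)$, where

$$\mathcal K(w)=2\operatorname{Re}\langle\varsigma\,\mathcal C(w/\varsigma),Hw\rangle+B(q,z_w)+B(z_w,q)+B(\ell,q).$$

By (5) and (14), $|B(\ell,q)|\lesssim\|u\|_{H^{-3/4}}\|w\|_{-1}$. Together with (13) and the compactness of $w\mapsto z_w$, this shows two things. The quadratic form $\mathcal K$ is bounded on $\mathcal H^1$, and it tends to zero along weakly null sequences.

*The correction.* There is $A>0$ such that

$$\mathcal K(w)-A\|y_w\|_{L^2(I)}^2\le\|w\|_1^2\qquad\text{for all }w\perp Q.$$

Otherwise, there would be unit vectors $w^j\perp Q$ with $\mathcal K(w^j)>1+j\|y_{w^j}\|_{L^2(I)}^2$. Every weak limit would have $y_w=0$ and would therefore vanish. This would force $\mathcal K(w^j)\to0$, a contradiction.

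Define $\mathcal Rw=\mathcal R_0w-A\mathbf 1_Iy_w$. Then (29) holds for $w\perp Q$, and it follows in general by decomposing $w$ along $Q$. The added control has $L^2$ norm $O(\|w\|_1)$, so (8) and (11) give (28). The norm bounds follow from (27). ∎

### 3.4 The effect of one period

We say that $\psi_0\in S_g^{5/2}$ has *size* $(\delta,N)$ if $E(\psi_0)\le E(Q)+\delta^2$ and its deviation satisfies $\|w\|_{5/2}\le M:=\delta N^{3/2}$.

**Proposition 10.** *There are $c\in(0,\frac14]$ and $C_0,\delta_0,N_0>0$ with the following property. Let $\psi_0$ have size $(\delta,N)$, with $0<\delta\le\delta_0$ and $N\ge N_0$. Assume that*

$$0<\theta\le N^{-0.99},\qquad \theta\delta N\log N\le1. \tag{30}$$

*Then the control $u=\theta\mathcal Rw$ leads at time $2\pi$ to a state whose energy and deviation $w'$ satisfy*

$$E(\psi(2\pi))-E(Q)\le(1-c\theta)^2\delta^2,\qquad \|w'\|_{5/2}\le\Big(1-\frac\theta2+\frac{C_0}N\Big)M.$$

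*Proof.* By phase invariance, assume $\psi_0=Q+w$. Write

$$z=\mathcal D(F(\psi)-F(q)),\qquad \eta=q+z,\qquad \phi=\eta+\ell,$$

so that $\psi=\phi+\mathcal T\psi$. By Lemma 9 and interpolation,

$$\|u\|_{H^{-3/4}}\lesssim\theta\delta,\qquad \|u\|_{L^2}\lesssim\theta M,\qquad \|u\|_{H^{-a}}\lesssim\rho:=\theta\delta N^{0.501}\le\delta N^{-0.489}.$$

In particular, Lemma 6 applies with $d=C\theta\delta$. Put $\varepsilon=\delta+N^{-0.02}$.

*Step 1. Bounds at the energy level.* Let $\varpi=\psi-q$. The operator $1-\mathcal DF'(q)$ is invertible on $X^{1,b}$, by Gronwall's lemma and (9). Hence (11) and (20) give

$$\|\varpi-\omega\|_{1,b}\lesssim\rho(1+\|\varpi\|_{1,b})+\|\varpi\|_{1,b}^2+\|\varpi\|_{1,b}^3.$$

The solution depends continuously on $(w,u)$ in $X^{1,1}$, by Proposition 8 and because $V$ maps $\mathcal H^{5/2}$ to $\mathcal H^1$. We can therefore run a continuity argument along $(\tau w,\tau u)$, $0\le\tau\le1$. It gives $\|\varpi\|_{1,b}\lesssim\delta$ and $\|\varpi-\omega\|_{1,b}\lesssim\varepsilon\delta$. By (20),

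$$\|z\|_Y\lesssim\delta,\qquad \|z-z_w\|_Y\lesssim\varepsilon\delta,\qquad \|\eta\|_Y\lesssim1. \tag{31}$$

*Step 2. Decrease of the energy.* Differentiating $\|\mathcal T\psi(t)\|_1^2$ shows that $B(\psi,\mathcal T\psi)=\|\mathcal T\psi(2\pi)\|_1^2$. By (24) and (11),

$$E(\psi(2\pi))-E(\psi_0)=B(\phi,\phi)+B(\mathcal T\phi,\phi)+\|\mathcal T\psi(2\pi)\|_1^2+O(\rho^3),$$

and $\rho^3\le\theta\delta^3$. We estimate the three main terms in turn.

We have $B(q,q)=0$, and $B(\ell,\ell)=O(\theta\delta^3)$ by (28). By (13) and (31), the terms $B(\ell,z)$, $B(z,\ell)$ and $B(z,z)$ are also $O(\theta\delta^3)$. In the remaining terms, we may replace $z$ by $z_w$ at a cost $O(\varepsilon\theta\delta^2)$. Thus (29) and (26) give

$$B(\phi,\phi)\le-\theta\|w\|_1^2+C\varepsilon\theta\delta^2.$$

Next, (15), (16) and (30) give

$$|B(\mathcal T\phi,\phi)|\lesssim\theta^2\delta^4N\log N+\theta^2\delta^2N^{0.97}\lesssim\varepsilon\theta\delta^2.$$

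Finally, $\|\mathcal T\eta(2\pi)\|_1\lesssim\theta\delta$ by (13) and duality. With (28) and (11), we obtain

$$\|\mathcal T\psi(2\pi)\|_1\lesssim\theta\delta+\rho^2\lesssim\theta\delta N^{0.012}.$$

The square of this quantity is $O(\varepsilon\theta\delta^2)$.

By (26), $\|w\|_1^2\ge4c\,(E(\psi_0)-E(Q))$ for some $c\in(0,\frac14]$. Hence

$$E(\psi(2\pi))-E(Q)\le(1-4c\theta+C\varepsilon\theta)\,\delta^2.$$

This proves the first assertion when $\delta_0$ and $1/N_0$ are small.

*Step 3. The cubic term in the higher norm.* Put $|||\xi|||=N^{3/2}\|\xi\|_{1,b}+\|\xi\|_{s_1,b}$. By interpolation, $\|\xi\|_{8/5,b}\lesssim N^{-0.89}|||\xi|||$. Thus (11) and (12) give

$$|||\mathcal T\xi|||+\|\mathcal T\xi(2\pi)\|_{5/2}\lesssim N^{-0.38}|||\xi|||. \tag{32}$$

Since $F(\psi)\in C(I;\mathcal H^{5/2})$, the norm $|||\phi|||$ is finite. For $N_0$ large, the series $\psi=\sum_{j\ge0}\mathcal T^j\phi$ converges in this norm.

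By (21),

$$\|z\|_{s_1,b}+\|z(2\pi)\|_{5/2}\lesssim[\varpi].$$

Splitting the dyadic sum at $J=N$ gives $[\ell]\lesssim\delta N^{1/2}=M/N$, while $[z]\lesssim\delta$ by (31). Moreover,

$$|||\mathcal Tq|||\lesssim N^{3/2}\rho+\theta M\lesssim N^{-0.48}M,\qquad |||\ell|||+|||z|||\lesssim M+[\varpi].$$

It follows from (32) that $[\mathcal T\psi]\lesssim N^{-1.27}(M+[\varpi])$. Since $\varpi=\ell+z+\mathcal T\psi$, absorption gives $[\varpi]\lesssim M/N$. Therefore

$$\|z\|_{s_1,b}+\|z(2\pi)\|_{5/2}\lesssim M/N. \tag{33}$$

*Step 4. The control terms in the higher norm.* By (11), (12) and (33), we have $\|\mathcal T\eta\|_{1,b}\lesssim\rho$ and $\|\mathcal T\eta\|_{s_1,b}\lesssim\theta M$. Hence

$$\|\mathcal T\eta\|_{8/5,b}\lesssim\theta\delta N^{0.91}\le\delta,\qquad |||\mathcal T\eta|||\lesssim N^{-0.48}M.$$

We now evaluate the series for $\psi$ at time $2\pi$, in $\mathcal H^{5/2}$.

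- By (28), $\mathcal Tq(2\pi)=-\theta w+O(\theta\delta)$ and $\mathcal T\ell(2\pi)=O(\theta\delta M)$.
- By (12), $\mathcal Tz(2\pi)$ and $\mathcal T^2\eta(2\pi)$ are $O(\theta\delta M)$.
- By (15) and (30), $\mathcal T^2\ell(2\pi)=O(\theta^2\delta^2N\log N\,M)=O(\theta\delta M)$.
- By (32), the terms with $j\ge3$ sum to $O(N^{-1.14}M)$.

Together with $\ell(2\pi)=w$ and (33), this gives

$$\|\psi(2\pi)-q(2\pi)-(1-\theta)w\|_{5/2}\lesssim\theta\delta M+M/N.$$

By Step 1, the argument of $\langle\psi(2\pi),Q\rangle$ differs from $2\pi\mu$ by $O(\delta)$. Adjusting the phase therefore costs $O(\delta)=O(M/N)$. The second assertion follows for small $\delta_0$. ∎

### 3.5 End of the proof of Theorem 1

Increase $N_0$ so that $4C_0/N\le N^{-0.99}$ for $N\ge N_0$. Let $\psi_0\in S_g^{5/2}$ satisfy $E(\psi_0)<E(Q)+\delta_0^2$. It has size $(\delta_1,N_1)$, with $\delta_1=\delta_0$ and some $N_1\ge N_0$.

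Given a state of size $(\delta_j,N_j)$, apply Proposition 10 with

$$\theta_j=\frac1{N_j}\min\Big(4C_0,\frac1{\delta_j\log N_j}\Big).$$

Both conditions in (30) hold. The new state has size $(\delta_{j+1},N_{j+1})$, where $\delta_{j+1}=(1-c\theta_j)\delta_j$ and

$$N_{j+1}=\begin{cases}N_j&\text{if }\theta_j=4C_0/N_j,\\ N_j+2C_0&\text{otherwise.}\end{cases}$$

Indeed, the ratio $(1-\theta_j/2+C_0/N_j)/(1-c\theta_j)$ is at most $1$ in the first case, and at most $1+2C_0/N_j$ in the second.

Suppose that the second case occurred at every step. Then $N_j$ would grow linearly, and

$$\delta_j-\delta_{j+1}=\frac c{N_j\log N_j}.$$

The sum of the right side diverges, which contradicts $\delta_j>0$. So the first case occurs at some step. It then persists, because $N_j$ stays fixed and $\delta_j$ decreases. From that step on, $\delta_jN_j^{3/2}$ tends to zero geometrically. Thus $\psi_0$ can be steered arbitrarily close to the circle $\{e^{i\gamma}Q\}$ in $\mathcal H^{5/2}$.

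If $\psi(t)$ solves (1) with the control $u(t)$, then $\bar\psi(T-t)$ solves it with the control $u(T-t)$. By Theorem 2 and phase invariance, every state of $S_g^{5/2}$ close enough to this circle can be steered exactly onto it. Waiting with $u=0$ then leads to $Q$. Hence $Q\in\mathcal A(\psi_0)$.

Now let $\psi_1\in S_g^{5/2}$ satisfy the same energy bound. Apply this result to $\bar\psi_1$ and reverse time. We get $\psi_1\in\mathcal A(Q)\subset\mathcal A(\psi_0)$. Conversely, $\mathcal A(\psi_0)\subset S_g^{5/2}$ by Proposition 8. This proves the equivalence.

Finally, set

$$\mathcal O_0=\{\psi\in S_g^1:E(\psi)<E(Q)+\delta_0^2\},\qquad \mathcal O=\bigcup_{t\ge0,\ u\in L^2(0,t)}\Phi^u(t)\,\mathcal O_0.$$

The contraction argument of [CT2] and time reversal show that each $\Phi^u(t)$ is a homeomorphism of $S_g^1$. Hence $\mathcal O$ is open. Both $\Phi^u(t)$ and its inverse preserve $S_g^{5/2}$, so the equivalence just proved gives $\mathcal A(\psi_0)=\mathcal O\cap\mathcal H^{5/2}$. ∎

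## 4. Conclusion

For nonexceptional masses and energies near the minimum, the example of [CT2] is exactly controllable between all radial states of $\mathcal H^{5/2}$ of equal mass. The exponent $5/2$ comes from the two singularities of $K$. By (6), the logarithm at the origin and the corner on the unit sphere contribute at the same order, and near the ground state the first dominates the second.

We do not know whether $\Sigma$ is empty or whether $\mathcal O$ is all of $S_g^1$. Nonradial initial data, and the additional states reached by $L^p$ controls with $1<p<2$, are not treated here.
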